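# A Dimension Count for Finite Completability of Nested Low-Rank Subspaces

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we revisit the theorem of Ashraphijuo and Wang on completing a generic matrix whose columns lie in nested subspaces, each column having at least as many samples as the dimension of its subspace. The theorem asserts that a counting condition on the sampling pattern is necessary and sufficient for finite completability. We give a short proof of sufficiency, with no added hypothesis, using only linear algebra and the formula for the dimension of fibers. Necessity is false, as a $3\times3$ example shows. We replace it by a corrected condition, which is sufficient in the same generality and is also necessary when no column has more than one sample beyond the minimum.

## Introduction

Whether a generic low-rank matrix has finitely many completions depends on where it is sampled. For one subspace of dimension $r$ and $r+1$ samples per column, a counting criterion was stated in (Pimentel-Alarcón, Boston, and Nowak 2016), building on (Pimentel-Alarcón, Nowak, and Boston 2015). Gaps in those arguments are pointed out in (Tsakiris 2023). The closest rigorous proof that we know is in (Tsakiris 2024) and also concerns one subspace. It combines coordinates on the Grassmannian from (Sturmfels and Zelevinsky 1993), the Edmonds–Fulkerson base packing theorem (a step credited there to Amini), and semicontinuity of fiber dimension.

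Theorem 1 of (Ashraphijuo and Wang 2018), cited below as AW, states a criterion for nested subspaces. Its proof passes through canonical bases and algebraic independence in nine lemmas, two of which are referred to other papers. **That theorem cannot be proved as stated, because its "only if" direction is false** (Example 1). We prove its "if" direction in full (Theorem 1). We also prove corrected equivalences for patterns with at most one extra sample per column (Theorem 2). We do not characterize finite completability for arbitrary patterns.

Our proof counts the pairs of matrices that agree on the samples. Each constraint costs one dimension in the data unless it is already satisfied by the competing subspaces, and the counting condition ensures that the satisfied constraints cost as much in the choice of those subspaces. Of the three tools in the single-subspace proof above, only fiber dimension remains. No canonical basis or algebraic independence is needed.

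Several ingredients have precedents. Counting pairs with equal measurements is familiar from phase retrieval (Balan, Casazza, and Edidin 2006). The normal vectors that we use, and the single-subspace statement of our Lemma 3, appear in (Pimentel-Alarcón, Nowak, and Boston 2015). Closely related results are in (Whiteley 1989; Sturmfels and Zelevinsky 1993). Here we prove that lemma for nested subspaces by a direct count. Lemma 4 uses the standard merging argument for Dilworth truncations; see (Lovász 1977) for such rank formulas. Our converse uses the Jacobian method of (Singer and Cucuringu 2010; Király, Theran, and Tomioka 2015).

## Problem Statement

Fix integers $k\ge1$, $1\le r_1\le\dots\le r_k\le m$ and $0=n_0<n_1<\dots<n_k$. Put $r_0=0$ and $d_i=r_i-r_{i-1}$. For $U\in\mathbb R^{m\times n_k}$, let $U_i$ consist of its first $n_i$ columns. The rank constraints are $\operatorname{rank}U_i=r_i$ for all $i$, and we assume that they are attainable, i.e., $n_i-n_{i-1}\ge d_i$. Column $j$ has *level* $i$ if $n_{i-1}<j\le n_i$.

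The data are $U=VT$, where $V\in\mathbb R^{m\times r_k}$ and each level-$i$ column $t_j$ of $T$ vanishes beyond its first $r_i$ coordinates. Let $S_i$ be the span of the first $r_i$ columns of $V$. "With probability one" means for Lebesgue-almost all such $(V,T)$. This agrees with the model of AW, in which the nested subspaces are uniform and the coefficients are generic.

The sampling pattern $\Omega$ reveals the rows $\omega_j$ of column $j$. A *completion* is a real matrix that satisfies the rank constraints and agrees with $U$ on $\Omega$. As in AW, the following holds throughout.

**Assumption 1:** $|\omega_j|\ge r_i$ for every column $j$ of level $i$.

We consider two problems.

**Problem (i):** Find conditions on $\Omega$ under which $U$ has finitely many completions with probability one.

**Problem (ii):** Find conditions on $\Omega$ under which $U$ has exactly one completion with probability one.

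## Deterministic Conditions for Finite Completability

We first fix the geometric notation and recall the condition of AW. We then bound the dimension of the set of competing completions in terms of the ranks of certain normal vectors. Computing these ranks proves sufficiency. The last subsection treats the converse.

### Geometry

All sets whose dimension we take are semialgebraic, a subspace being identified with its orthogonal projector. We use these standard facts (van den Dries 1998, Chapter 4).

- The dimension of a finite union is the largest dimension of its members. A nonempty set is finite exactly when it has dimension $0$. A subset of $\mathbb R^n$ has measure zero exactly when its dimension is less than $n$.
- *Fiber formula.* For a semialgebraic map $\pi:Z\to Y$, the set $Y_e$ of points whose fiber has dimension $e$ is semialgebraic, and $\dim\pi^{-1}(Y_e)=\dim Y_e+e$.

In particular, almost every fiber of a map $Z\to\mathbb R^n$ is finite if $\dim Z\le n$, and is empty if $\dim Z<n$.

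**Definition 1.** A *flag* is a chain $S'=(S'_1\subseteq\dots\subseteq S'_k)$ of subspaces of $\mathbb R^m$ with $\dim S'_i=r_i$. Let $\mathcal M(S')$ be the linear space of matrices whose level-$i$ columns lie in $S'_i$ for every $i$. Put
$$M=\dim\mathcal M(S')=\sum_i r_i(n_i-n_{i-1}),\qquad N'=\sum_i d_i(m-r_i).$$

Every completion $U'$ lies in $\mathcal M(S')$, where $S'_i$ is the column span of $U'_i$.

**Lemma 1.** *Let $L_1\subseteq\dots\subseteq L_k$ be subspaces with $\dim L_i\ge r_i$. The flags with $S'_i\subseteq L_i$ for all $i$ form a set of dimension $\sum_i d_i(\dim L_i-r_i)$.*

*Proof.* Put $S'_0=0$. Given $S'_{i-1}$, we choose a $d_i$-dimensional subspace of $L_i/S'_{i-1}$. These choices form a Grassmannian of dimension $d_i(\dim L_i-r_i)$. ∎

Call $V$ *regular* if, for each $i$, any $r_i$ rows of its first $r_i$ columns are linearly independent. Almost every $V$ is regular. For a set $X$ of rows, let $K_i(X)$ be the space of vectors supported in $X$ and orthogonal to $S_i$. For regular $V$,
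$$\dim K_i(X)=|X|-r_i\qquad\text{whenever }|X|\ge r_i.\tag{1}$$

### Constraint Matrix

Let column $j$ have level $i$, and list its observed rows as $x_1,\dots,x_l$. Each $p$ with $r_i<p\le l$ gives a *constraint* $c$ with support $X_c=\{x_1,\dots,x_{r_i},x_p\}$. We write $\ell(c)=i$ for its level and $r(c)=r_i$. The constraints are the columns of the constraint matrix of AW. Those from different data columns are distinct even if their supports coincide.

**Definition 2.** A set $F$ of constraints is *proper* if its members come from different data columns. Let $X(F)$ be the union of their supports, and let $g(F)=|X(F)|$. Let $F_i$ and $F_{\ge i}$ consist of the members of level $i$ and of level at least $i$, respectively. For nonempty $F$, put $r(F)=\min_{c\in F}r(c)$.

Theorem 1 of AW asserts that finite completability with probability one is equivalent to the following.

**Condition A.** There is a proper set $E$ of $N'$ constraints such that
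$$|F|\le\sum_i d_i\,\big(g(F_i)-r_i\big)^+\qquad\text{for all }F\subseteq E.\tag{2}$$

For regular $V$, the space $K_{\ell(c)}(X_c)$ is a line by (1). Let the *normal vector* $a_c$ span it, and define
$$A(F)=\operatorname{span}\{a_c:c\in F\},\qquad \operatorname{rk}F=\dim A(F),\qquad f(F)=\sum_i d_i\operatorname{rk}F_{\ge i}.$$
A flag $S'$ *satisfies* $c$ if $a_c\perp S'_{\ell(c)}$. The true flag $S$ satisfies every constraint.

### Dimension and Finite Completability

In the next lemma the true flag is fixed, while the data and the competing completion both vary. The competing flag may be arbitrarily degenerate.

**Lemma 2.** *Let $V$ be regular, let $E$ be proper, and let $F\subseteq E$. Let $Z_F$ be the set of triples $(S',U,U')$ such that $S'$ is a flag, $F$ is exactly the set of members of $E$ that $S'$ satisfies, and $U\in\mathcal M(S)$ and $U'\in\mathcal M(S')$ agree on $\Omega$. Then*
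$$\dim Z_F\le\big(N'-f(F)\big)+\big(M-|E\setminus F|\big).$$

*Proof.* A flag that satisfies all of $F$ has $S'_i\subseteq A(F_{\ge i})^\perp$. These spaces increase with $i$, and the $i$-th contains $S_i$. By Lemma 1, the flags that occur form a set of dimension at most
$$\sum_i d_i\,(m-\operatorname{rk}F_{\ge i}-r_i)=N'-f(F).$$

Now fix $S'$ and a column $j$ of level $i$. The possible pairs of $j$-th columns of $U$ and $U'$ form the kernel of
$$S_i\times S'_i\to\mathbb R^{\omega_j},\qquad (u,u')\mapsto(u-u')|_{\omega_j}.$$
The image contains $S_i|_{\omega_j}$, which has dimension $r_i$ by Assumption 1. So the kernel has dimension at most $r_i$.

If some $c\in E\setminus F$ comes from column $j$, then the image is strictly larger than $S_i|_{\omega_j}$, since $a_c$ is supported in $\omega_j$ and is orthogonal to $S_i$ but not to $S'_i$. The kernel then has dimension at most $r_i-1$. As $E$ is proper, this occurs in $|E\setminus F|$ different columns. Hence the pairs $(U,U')$ form a space of dimension at most $M-|E\setminus F|$, and the fiber formula gives the claim. ∎

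### Linear Independence

It remains to compute the ranks. If a nonempty set $P$ of constraints has lowest level $i$, then $A(P)\subseteq K_i(X(P))$. Therefore
$$\operatorname{rk}P\le g(P)-r(P).\tag{3}$$
Call $P$ *full* if equality holds, i.e., if $A(P)=K_i(X(P))$. Every singleton is full. Call a set of constraints a *circuit* if its normal vectors are minimally linearly dependent.

**Lemma 3.** *For almost every $V$, every circuit is full.*

*Proof.* There are finitely many sets of constraints. It therefore suffices to consider a set $D$ that is a circuit for a set of regular $V$ of positive measure. Let $W$ consist of the pairs $(V,b)$, with $b=(b_c)_{c\in D}$, such that $V$ is regular, $D$ is a circuit for $V$, each $b_c$ is a nonzero multiple of $a_c$, and $\sum_c b_c=0$. Each such $V$ determines $b$ up to a common scalar, so
$$\dim W=mr_k+1.$$

We now count by choosing $b$ first. It has $\sum_c(r(c)+1)$ coordinates on the prescribed supports. The equation $\sum_c b_c=0$ imposes one condition for each row of $X(D)$, and these conditions involve disjoint sets of coordinates. So $b$ lies in a space of dimension
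$$\sum_c r(c)+|D|-g(D).$$

Given $b$, the $p$-th column of $V$ must be orthogonal to all $b_c$ with $r(c)\ge p$. For $p>r(D)$, these vectors omit some member of the circuit and are independent. For $p\le r(D)$, they make up the whole circuit and have rank $|D|-1$. Summing over $p$, we see that $V$ lies in a space of dimension
$$mr_k-\sum_c r(c)+r(D).$$

Adding the two dimensions gives $mr_k+1\le mr_k+|D|-g(D)+r(D)$. Thus $\operatorname{rk}D=|D|-1\ge g(D)-r(D)$ whenever $D$ is a circuit. ∎

**Lemma 4.** *For almost every $V$, every set $F$ of constraints has a partition $\mathcal P$ with*
$$\operatorname{rk}F=\sum_{P\in\mathcal P}\big(g(P)-r(P)\big).$$

*Proof.* Let $P$ and $Q$ be full sets with a common member and with lowest levels $i\le h$. The set $X=X(P)\cap X(Q)$ contains the support of that member, so $|X|>r_h$. Also $A(P)\cap A(Q)=K_h(X)$. By (1),
$$\operatorname{rk}(P\cup Q)=(g(P)-r_i)+(g(Q)-r_h)-(|X|-r_h)=g(P\cup Q)-r_i,$$
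so $P\cup Q$ is full. The maximal full subsets of $F$ therefore partition $F$.

By Lemma 3, each circuit in $F$ lies within one part. Hence a union of bases of the parts contains no circuit, and the ranks of the parts add. ∎

We can now prove the "if" direction of Theorem 1 of AW.

**Theorem 1.** *Under Assumption 1 and Condition A, the matrix $U$ has finitely many completions with probability one.*

*Proof.* Fix a regular $V$ for which Lemma 4 holds. Let $E$ be as in Condition A, and let $F\subseteq E$. Partition $F_i$ by Lemma 4. Applying (2) to each part $P$ gives $|P|\le d_i(g(P)-r_i)$, so
$$|F_i|\le d_i\operatorname{rk}F_i\le d_i\operatorname{rk}F_{\ge i}.$$
Summing over $i$ yields
$$|F|\le f(F)\qquad\text{for all }F\subseteq E.\tag{4}$$

Since $|E|=N'$, Lemma 2 now gives $\dim Z_F\le M$ for every $F$. Thus the projection $\bigcup_F Z_F\to\mathcal M(S)\cong\mathbb R^M$, $(S',U,U')\mapsto U$, has a finite fiber over almost every $U$. Every completion of $U$ appears in that fiber. Finally, $T\mapsto VT$ is a linear isomorphism onto $\mathcal M(S)$, so the conclusion holds for almost all $(V,T)$ by Fubini's theorem. ∎

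### The Converse

The "only if" direction of Theorem 1 of AW fails for a matrix with a single missing entry.

**Example 1.** Let $m=3$, $(r_1,r_2)=(1,2)$, $(n_1,n_2)=(1,3)$ and
$$\Omega=\begin{pmatrix}1&1&1\\1&1&1\\0&1&1\end{pmatrix}.$$
The equation $\det U=0$ is linear in the missing entry. Its coefficient is the upper right $2\times2$ minor, which is nonzero with probability one. So the completion is unique.

Here $N'=3$ and there are exactly three constraints, so $E$ would have to contain them all. For the two constraints of level 2, inequality (2) reads $2\le1$. Hence Condition A fails, and it still fails if the word "proper" is removed.

**Remark 1.** The example also refutes Lemma 7 of AW. The bound in that lemma overlooks that a column of level $i$ constrains the lower subspaces as well.

To correct the count, define
$$\rho(F)=\min_{\mathcal P}\sum_{P\in\mathcal P}\big(g(P)-r(P)\big),$$
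where $\mathcal P$ ranges over the partitions of $F$ and $\rho(\emptyset)=0$. This number depends only on the pattern and the ranks. By (3), subadditivity of rank and Lemma 4, we have $\rho(F)=\operatorname{rk}F$ for almost every $V$.

**Condition B.** There is a proper set $E$ of $N'$ constraints such that $|F|\le\sum_i d_i\,\rho(F_{\ge i})$ for all $F\subseteq E$.

**Theorem 2.** *Under Assumption 1, Condition A implies Condition B, and Condition B implies finite completability with probability one. If moreover every level-$i$ column has at most $r_i+1$ samples, for all $i$, then:*

*(a) $U$ is finitely completable with probability one if and only if Condition B holds.*

*(b) Condition A holds if and only if, with probability one, each $U_i$ is finitely completable from its own samples and the ranks $r_1,\dots,r_i$.*

*Proof.* For almost every $V$, the inequalities of Condition B are exactly (4). So the first sentence was shown in the proof of Theorem 1. Assume now the bound on the samples, which makes every set of constraints proper.

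(a) Suppose that $U$ is finitely completable with probability one. Let $\Phi(V,T)=(VT)|_\Omega$. Choose $(V,T)$ such that $V$ is regular, $\operatorname{rk}=\rho$, the differential $d\Phi$ has its maximum rank, and $VT$ has the prescribed ranks and finitely many completions. Almost every point qualifies. For a constraint $c$ from column $j$, define the linear form $\lambda_c(\dot V)=a_c^\top\dot Vt_j$ on $\mathbb R^{m\times r_k}$.

*Claim: if all $\lambda_c$ vanish at $\dot V$, then the first $r_i$ columns of $\dot V$ lie in $S_i$ for every $i$.*

For a column $j$ of level $i$, the space $S_i|_{\omega_j}$ is either all of $\mathbb R^{\omega_j}$ or the hyperplane orthogonal to the normal vector of that column. In both cases it contains $(\dot Vt_j)|_{\omega_j}$. So there is $\dot T$, with the zero pattern required of $T$, such that $(\dot V,\dot T)\in\ker d\Phi$.

By the constant rank theorem, this vector is tangent to a curve through $(V,T)$ on which $\Phi$ is constant. Near $(V,T)$, the products along the curve are completions. There are finitely many of these, so the product is locally constant and $\dot VT=-V\dot T$. Hence $\dot Vt_j\in S_i$ for all $j\le n_i$. These $t_j$ span $\mathbb R^{r_i}\times\{0\}$, which proves the claim.

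By the claim, the common kernel of the forms has dimension at most $\sum_i d_ir_i=mr_k-N'$. So some set $E$ of $N'$ constraints has independent forms. Let $F\subseteq E$. For $c\in F$, the coefficient matrix $a_ct_j^\top$ of $\lambda_c$ has its columns $r_{i-1}+1,\dots,r_i$ in $A(F_{\ge i})$, for each $i$. Matrices with this property form a space of dimension $f(F)$. Hence $|F|\le f(F)$, which is Condition B.

(b) If $E$ satisfies Condition A, then $|E_i|\le d_i(m-r_i)$, and $|E|=N'$ forces equality for all $i$. So $E_1\cup\dots\cup E_i$ satisfies Condition A for $U_i$, and Theorem 1 applies.

Conversely, restrict the forms above to those $\dot V$ that vanish outside the last $d_k$ columns. Forms of level below $k$ become zero, and by the claim the common kernel has dimension at most $d_kr_k$. So some set $E_k$ of $d_k(m-r_k)$ level-$k$ constraints has independent restricted forms. For $F\subseteq E_k$, their coefficient matrices have all $d_k$ columns in $A(F)$, and therefore
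$$|F|\le d_k\operatorname{rk}F\le d_k(g(F)-r_k)^+.$$
The same argument applied to each $U_i$ gives a set $E_i$, and $\bigcup_iE_i$ satisfies Condition A. ∎

## Deterministic Conditions for Unique Completability

One further violated constraint lowers the bound of Lemma 2 below $M$. This gives a version of Theorem 2 of AW. The idea of testing the candidates on separate columns comes from the two papers of Pimentel-Alarcón et al. cited above.

**Theorem 3.** *Let Assumption 1 hold, and let $E$ be a proper set as in Condition A or B. For each $i$, let $H_i$ be a set of $m-r_i$ level-$i$ constraints, from data columns not used by $E$, such that*
$$|F|\le(g(F)-r_i)^+\qquad\text{for all }F\subseteq H_i.\tag{5}$$
*Then $U$ has exactly one completion with probability one.*

*Proof.* Fix a regular $V$ for which Lemma 4 holds. That lemma and (5) give $\operatorname{rk}H_i\ge m-r_i$, so $A(H_i)=S_i^\perp$. Hence every flag $S'\ne S$ fails to satisfy some $c\in\bigcup_iH_i$.

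Apply Lemma 2 to the proper set $E\cup\{c\}$ and each $F\subseteq E$. By (4), the triples whose flag does not satisfy $c$ form a set of dimension at most $M-1$. So for almost every $U\in\mathcal M(S)$, every completion has flag $S$. By Assumption 1 and regularity, the samples then determine each column. ∎

**Remark 2.** Theorem 2 of AW asks only that the sets of constraints be disjoint, and does not mention properness. That is not enough. Take $m=8$, $(r_1,r_2)=(2,3)$ and $(n_1,n_2)=(4,7)$. At each level, observe one column fully and the others on rows $3,\dots,8$, listing rows in increasing order.

Form five disjoint groups, each containing all constraints of one partly observed column and two constraints of the fully observed column of the same level. A group of level $i$ has $m-r_i$ members. It satisfies (5), because each of the two added constraints contains rows 1 and 2. Two groups of level 1 and one of level 2 give $N'=17$ constraints satisfying (2), and the remaining groups serve as $H_1$ and $H_2$. Yet row 1 has only two samples while the rank is 3, so there are infinitely many completions.

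## Conclusions

Under Assumption 1, the sufficiency of the condition of Ashraphijuo and Wang follows from two dimension counts, one for pairs of matrices with equal samples and one for circuits of normal vectors. The condition is not necessary. When each level-$i$ column has $r_i$ or $r_i+1$ samples, it characterizes finite completability of all of $U_1,\dots,U_k$ from their own samples, while Condition B characterizes finite completability of $U$. For patterns with more samples per column, we have proved only sufficiency.
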